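\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\z}{\mathbf z}
\newcommand{\w}{\mathbf w}
\newcommand{\y}{\mathbf y}
\newcommand{\q}{\mathbf q}
\newcommand{\e}{\mathbf e}
\newcommand{\K}{\mathbf K}
\newcommand{\lv}{\mathbf l}
\newcommand{\rv}{\mathbf r}
\newcommand{\N}{\mathcal N}
\newcommand{\A}{\mathcal A}
\newcommand{\ii}{\mathrm i}
\allowdisplaybreaks

\title{Almost-Sure and Moment Stabilization of Linearized Mixed-Autonomy Traffic under Averaged Spacing Conditions and Time-Varying Markov Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
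We study a linearized two-class model of congested traffic in which the spacing $s(t)$ of the autonomous vehicles is a finite Markov chain and a backstepping boundary controller is tuned to a nominal spacing $s^0$. The closed loop is assumed strictly hyperbolic and well posed over the range of spacings. The exit rates are at most $\tau$, and their total variable part within each unit of time is at most $\nu$, where $1\le\nu\le\tau$. We prove a pathwise estimate: the random spacing changes the decay exponent by at most a constant times the time integral of $\Phi=\tau\min\{|s-s^0|,\nu|s-s^0|^2\}$, up to a random prefactor with a bounded moment of any prescribed order. The constants are independent of the rates and of the number of modes, and the jumps need not be small. A small mean of $\Phi$ gives almost-sure exponential stability for uniformly irreducible chains. A uniformly small conditional mean gives exponential stability of any prescribed moment. Under two sign conditions, which hold for a parameter set from the literature, we also prove two limitations. A small mean deviation alone does not imply mean-square stability, contrary to an earlier claim. The admissible amplitude $(\tau\nu)^{-1/2}$ has the optimal order for mean-square estimates that are uniform over the chains.
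\end{abstract}

\section{Introduction}

Congested freeways develop stop-and-go waves, and ramp metering is a standard means of damping them. The Aw--Rascle--Zhang (ARZ) model \cite{AR,Z} describes these waves by hyperbolic partial differential equations (PDEs), for which Yu and Krstic \cite{YK} designed backstepping boundary controllers. Mohan and Ramadurai \cite{MR} extended the model to several vehicle classes, and Burkhardt, Yu and Krstic \cite{BYK} stabilized the linearized two-class system.

When Human-driven Vehicles (HVs) share the road with Autonomous Vehicles (AVs), the spacing kept by the AVs may change at random. Zhang, Yu, Auriol and Pereira \cite{ZYAP} modeled it by a Markov chain $s(t)$ with $r$ modes and time-varying transition rates bounded by $\tau^\star$. Their Theorem~2 asserts that the controller designed for a nominal spacing $s^0$ is mean-square exponentially stabilizing if
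\begin{equation}\label{old}
\sup_{t\ge0}\E|s(t)-s^0|\le\epsilon^\star ,
\end{equation}
and their threshold $\epsilon^\star$ is of order $1/(1+r\tau^\star)$.

Switched and Markov-jumping hyperbolic systems have been studied from several other angles. Amin, Hante and Bayen \cite{AHB} treated switching under commutativity or dwell-time conditions. Zhang and Prieur \cite{ZP} gave Lyapunov conditions for Markov jumps. Criteria of type \eqref{old} appear in \cite{APK,ZAY1,ZAY2}. Recently, Zhang, Cao, Yu and Liu \cite{ZCYL} obtained a pathwise estimate for $2\times2$ systems with input delay when every mode is close to the nominal one. In \cite{APK,ZAY1,ZAY2,ZCYL} the transport matrices are diagonal in the same coordinates. In the traffic model their eigenvectors depend on the spacing, so each jump mixes the waves and the common Lyapunov functional of \cite{ZCYL} is not available.

The main result of this paper is a pathwise estimate that requires no smallness of the perturbation. Suppose that the closed loop is strictly hyperbolic and well posed over the range of spacings. Let $\tau$ bound the exit rates and let $\nu$ bound their variable part (Definition~\ref{class}). For any decay rate $\zeta$, Theorem~\ref{main} gives
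\[
\|\z(t)\|\le\Xi\,\exp\Big(-\zeta t+C\tau\int_0^t\min\{|s-s^0|,\nu|s-s^0|^2\}\,d\sigma\Big)\|\z(0)\| .
\]
The constant $C$ and a prescribed moment of $\Xi$ are bounded independently of the chain. This replaces \eqref{old} by a condition that is weaker, up to the value of the constant, and yields almost-sure stability for uniformly irreducible chains. A conditional form of the same condition yields stability of any prescribed moment. Moment stability also survives large excursions that are rare and short.

The distinction between these conclusions is necessary. Under sign conditions satisfied by the data of \cite{ZYAP}, we give chains with fixed modes, bounded rates and arbitrarily small mean deviation that no causal boundary control stabilizes in mean square. We also show that the dependence on $\nu$ cannot be removed from the estimate.

Our proofs use several known ideas. The controller and the mode-dependent energy come from \cite{DVK,BYK,ZYAP}. Correcting a Lyapunov function by a resolvent of the noise is the perturbed test function method \cite{BP}. The corrector used here pairs approaching waves, like Glimm's interaction potential \cite{G}. The counterexample uses the div--curl cancellation of compensated compactness \cite{T}. Wave amplification by temporal disorder \cite{CCPS} and by parametric resonance is well known in physics. The new step is a functional whose bounds are uniform over all chains of a class and include the boundary terms.

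Section~2 presents the model. Section~3 recalls the controller and states the results. Section~4 contains the Lyapunov analysis, and Section~5 proves the two limitations. Section~6 checks the sign conditions, and Section~7 concludes.

\section{Stochastic mixed-autonomy traffic model}

\subsection{Two-class model with random spacing}

The densities $\rho_m$ and velocities $v_m$ of the HVs ($m=1$) and AVs ($m=2$) on $[0,L]$ satisfy
\[
\partial_t\rho_m+\partial_x(\rho_mv_m)=0,\qquad
(\partial_t+v_m\partial_x)(v_m-V_{e,m})=(V_{e,m}-v_m)/\iota_m ,
\]
where $V_{e,m}=V_m(1-(AO/\overline{AO}_m)^{\gamma_m})$ and $AO=(a_1\rho_1+a_2\rho_2)/W$. The impact area $a_2$ is an increasing affine function of the AV spacing $s\in[\underline s,\bar s]$. The other parameters are positive constants. We fix $s^0\in(\underline s,\bar s)$ and a unit of time, and scale the spacing so that $\bar s-\underline s=1$.

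The process $s(t)$ is a right-continuous Markov chain with values $s^1,\dots,s^r$ in $[\underline s,\bar s]$ and measurable transition rates $\tau_{jl}(t)$, with $\tau_{jj}=0$. We write $f_j=s^j-s^0$.

\begin{defn}\label{class}
Let $1\le\nu\le\tau$. The chain is of \emph{class $(\tau,\nu)$} if $\sum_l\tau_{jl}(t)\le\tau$ and, on each interval $[n,n+1)$, $n=0,1,\dots$,
\[
\tau_{jl}(t)=\bar\tau_{jl}+\tilde\tau_{jl}(t),\qquad \bar\tau_{jl}\ge0,\quad\tilde\tau_{jl}(t)\ge0,\quad \sum_l\tilde\tau_{jl}(t)\le\nu ,
\]
where the constants $\bar\tau_{jl}$ may depend on $n$.
\end{defn}

Constant rates allow $\nu=1$. Every chain considered in \cite{ZYAP} is covered by $\nu=\tau=\max\{1,r\tau^\star\}$.

\subsection{Linearization}

Fix equilibrium densities $\rho_m^*>0$. Let $v_m^*=V_{e,m}$ and $\beta_{mn}=-\partial V_{e,m}/\partial\rho_n$, evaluated at $(\rho_1^*,\rho_2^*)$ and spacing $s$. We use the linearized model of \cite{ZYAP} for $\z=(\tilde\rho_1,\tilde v_1,\tilde\rho_2,\tilde v_2)^{\mathsf T}$:
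\begin{gather}
\z_t+A(s(t))\z_x=B(s(t))\z,\label{pde}\\
\tilde\rho_1(0,t)=\tilde\rho_2(0,t)=\q(s(t))\z(0,t)=0,\qquad \q(s(t))\z(L,t)=U(t).\label{bc}
\end{gather}
Here $\q=(v_1^*,\rho_1^*,v_2^*,\rho_2^*)$ and
\[
A=\begin{pmatrix}
v_1^*&\rho_1^*&0&0\\
0&v_1^*-\beta_{11}\rho_1^*&\beta_{12}(v_1^*-v_2^*)&-\beta_{12}\rho_2^*\\
0&0&v_2^*&\rho_2^*\\
\beta_{21}(v_2^*-v_1^*)&-\beta_{21}\rho_1^*&0&v_2^*-\beta_{22}\rho_2^*
\end{pmatrix}.
\]
The rows of $B$ are $0$, $-(\beta_{11},1,\beta_{12},0)/\iota_1$, $0$ and $-(\beta_{21},0,\beta_{22},1)/\iota_2$. The state is continuous across jumps, $\z(0)$ is deterministic, and $\|\cdot\|$ is the $L^2$ norm.

\subsection{Analysis of a fixed mode}

The eigenvalues of $A(s)$ are $\lambda_1=v_1^*$, $\lambda_2=v_2^*$ and the roots $\lambda_3>\lambda_4$ of
\begin{equation}\label{secular}
\sum_{m=1}^2\frac{\beta_{mm}\rho_m^*}{v_m^*-\lambda}=1 .
\end{equation}
When $v_1^*\ne v_2^*$, the root $\lambda_3$ lies strictly between them and $\lambda_4$ lies below both. Let $\lv_k(s)$ and $\rv_k(s)$ be smooth left and right eigenvectors with $\lv_k\rv_l=\delta_{kl}$.

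\begin{assum}\label{A1}
For every $s\in[\underline s,\bar s]$, the velocities $v_1^*,v_2^*$ are positive and distinct, and $\lambda_4<0$ (congested regime). The conditions at $x=0$ determine the three incoming waves $\lv_k\z$, $k\le3$, from $\lv_4\z$.
\end{assum}

Eigenvalues and eigenvectors without an argument are taken at $s^0$. The mixing of waves caused by a change of spacing is measured by
\[
n_{kl}=\lv_k'(s^0)\rv_l\quad(k\ne l),\qquad \Delta_k=\sum_{l\ne k}n_{kl}n_{lk}.
\]
The products $n_{kl}n_{lk}$ do not depend on the scaling of the eigenvectors.

\section{Nominal backstepping controller and stabilization results}

\subsection{Backstepping transformation}

Let $\w=(\lv_k\z)_{k\le4}$ be the nominal Riemann coordinates. In these coordinates $A(s)$ and $B(s)$ become $\hat A(s)$ and $\Sigma(s)$. Put $\Lambda=\hat A(s^0)=\operatorname{diag}(\lambda_k)$ and $\Sigma=\Sigma(s^0)$. At the nominal spacing, the conditions at $x=0$ read $\w(0,t)=\e_*w_4(0,t)$ for a fixed vector $\e_*$. Define
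\begin{equation}\label{back}
\y(x,t)=\w(x,t)-\e_4\int_0^x\K(x,\xi)\w(\xi,t)\,d\xi ,
\end{equation}
where the row $\K$ solves, on $0\le\xi\le x\le L$,
\[
\lambda_4\K_x+\K_\xi\Lambda+\K\Sigma=\Sigma_{44}\K,\qquad
K_l(x,x)=\frac{\Sigma_{4l}}{\lambda_4-\lambda_l}\ \ (l\le3),\qquad \K(x,0)\Lambda\e_*=0 .
\]
This is the transformation of \cite{DVK,BYK,ZYAP} without the exponential rescaling of the components. Its kernel is obtained by successive approximations \cite{DVK}. Since the coefficients are constant, the $n$th increment is a polynomial of degree at most $n$, bounded by $C^{n+1}/n!$. Markov's inequality for polynomials then shows that $\K$ is $C^1$. The Volterra map \eqref{back} is boundedly invertible, so $\|\y\|$ and $\|\z\|$ are equivalent.

\subsection{Nominal control law and well-posedness}

The control law is
\begin{equation}\label{law}
U(t)=\mathbf F\z(L,t)+\q(s^0)\rv_4\int_0^L\K(L,\xi)\w(\xi,t)\,d\xi,\qquad \mathbf F=\q(s^0)(I-\rv_4\lv_4).
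\end{equation}
It uses neither the current mode nor the rates.

\begin{assum}\label{A2}
For every $s\in[\underline s,\bar s]$, $(\q(s)-\mathbf F)\rv_4(s)\ne0$.
\end{assum}

Thus the closed-loop condition at $x=L$ determines the incoming wave. Both assumptions hold near $s^0$ if they hold at $s^0$. Under them, each fixed mode generates a strongly continuous semigroup on $L^2$; see \cite[Theorem~A.4]{BC} and \cite[Appendix~A]{CHOS}. Concatenating these semigroups gives the unique solution, as in \cite[Lemma~1]{ZYAP}.

\subsection{Almost-sure and moment stabilization}

For a chain of class $(\tau,\nu)$ define
\[
\Phi(s)=\tau\min\{|s-s^0|,\ \nu|s-s^0|^2\},\qquad \A_t=\int_0^t\Phi(s(\sigma))\,d\sigma .
\]
Given $\delta>0$, call a mode \emph{near} if $|f_j|\le\delta$ and \emph{far} otherwise. A variant of $\A_t$ that charges far modes per visit is
\[
\A_t^\delta=\int_0^t\big(\Phi\,\mathbf 1_{\rm near}+\mathbf 1_{\rm far}\big)(s(\sigma))\,d\sigma+\#\{\text{jumps out of far modes in }(0,t]\}.
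\]

\begin{thm}\label{main}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $p\ge1$ and $\zeta>0$. There are $C,\delta>0$, depending only on $p$, $\zeta$ and the deterministic model, with the following property. For all $1\le\nu\le\tau$, every chain of class $(\tau,\nu)$ and every initial state, there is a random variable $\Xi\ge0$ with $\E\,\Xi^p\le C$ such that the solution of \eqref{pde}, \eqref{bc}, \eqref{law} almost surely satisfies
\begin{equation}\label{path}
\|\z(t)\|\le\Xi\,e^{-\zeta t+C\A_t}\|\z(0)\|\qquad\text{for all }t\ge0 .
\end{equation}
The same statement holds with $\A_t^\delta$ in place of $\A_t$.
\end{thm}

\begin{cor}\label{cor}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $p\ge1$ and $\zeta>0$. There are $\kappa,\delta,\varsigma>0$, independent of $\tau$, $\nu$ and $r$, such that the following hold for every chain of class $(\tau,\nu)$.
\begin{enumerate}
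\item[(i)] If $\sup_t\E\,\Phi(s(t))\le\kappa$, then $\E\log\|\z(t)\|\le\log(\varsigma\|\z(0)\|)-\zeta t$. If the chain is also uniformly irreducible, meaning that the matrix $(\inf_t\tau_{jl}(t))$ is irreducible, then for each initial state $\limsup_{t\to\infty}t^{-1}\log\|\z(t)\|\le-\zeta$ almost surely.
\item[(ii)] If $\E\big[\int_t^{t+1}\Phi(s(\sigma))\,d\sigma\,\big|\,s(t)=s^j\big]\le\kappa$ for all $t$ and $j$, then
\begin{equation}\label{moment}
\E\|\z(t)\|^p\le\varsigma\,e^{-p\zeta t}\|\z(0)\|^p\qquad\text{for all }t\ge0.
\end{equation}
\item[(iii)] Estimate \eqref{moment} also holds under the following conditions. Each near mode has $\Phi\le\kappa$ and total rate at most $\kappa$ towards far modes. Each far mode $j$ has total rate $b_j(t)\ge1/\kappa$ towards near modes and at most $\kappa b_j(t)$ towards far modes.
\end{enumerate}
\end{cor}

\begin{rem}
Since $\Phi\le\tau|s-s^0|$, condition \eqref{old} with $\epsilon^\star=\kappa/\max\{1,r\tau^\star\}$ implies the first hypothesis of (i). For constant rates, that hypothesis only asks that $\tau\,\E|s-s^0|^2$ be small. The hypothesis of (ii) holds whenever $\max_j|f_j|\le\sqrt{\kappa/(\tau\nu)}$. It forces $f_j^2\le2\kappa$, whereas (i) and (iii) allow modes anywhere in $[\underline s,\bar s]$.
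\end{rem}

The next two results apply to every causal boundary control. A \emph{controlled solution} is a process with paths in $C([0,\infty);L^2)$ that solves \eqref{pde} in distributions and is adapted to a filtration in which $s$ is Markov with the given rates. No boundary condition is imposed on it. We use the following conditions.
\begin{enumerate}
\item[(S1)] For some $k\le3$, $n_{k4}n_{4k}\ne0$ and $\Delta_k/\lambda_k+\Delta_4/|\lambda_4|>0$.
\item[(S2)] For the index $k$ of the largest eigenvalue, $n_{k4}n_{4k}>0$.
\end{enumerate}

\begin{thm}\label{counter}
Under Assumption~\ref{A1} and (S1), there are $\varepsilon_0,q_0,\gamma_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $q:=4\varrho\varepsilon^2\ge q_0$ and $0<a\le1$. Consider the chain on $\{s^0,s^\pm=s^0\pm\varepsilon\}$ that starts at $s^0$ and has the constant rates
\[
s^0\to s^\pm:\ a,\qquad s^\pm\to s^0:\ 1,\qquad s^\pm\to s^\mp:\ \varrho .
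\]
Then $\sup_t\E|s(t)-s^0|\le2a\varepsilon$, but for some initial state every controlled solution satisfies
\[
\E\int_0^\infty e^{-\gamma_0qt}\|\z(t)\|^2\,dt=\infty .
\]
\end{thm}

\begin{thm}\label{reson}
Under Assumption~\ref{A1} and (S2), there are $T_0,c>0$ with the following property. Let $K\ge1$, $\nu_n\le\tau_n$ and $\nu_n\to\infty$. For large $n$ there are chains of class $(\tau_n,\nu_n)$ with $\max_j|f_j|\le K/\sqrt{\tau_n\nu_n}$, and initial states of norm one, such that any controlled solutions $\z_n$ satisfy
$\liminf_n\E\|\z_n(T_0)\|^2\ge c\,e^{cK}$.
\end{thm}

\begin{rem}
In Theorem~\ref{counter}, let $a\to0$ with $\varepsilon$ and $\varrho$ fixed. It follows that no threshold in \eqref{old} depending only on the model, the modes and $\tau^\star$ can guarantee mean-square stability for these modes. Hence \cite[Theorem~2]{ZYAP} needs an additional hypothesis. Its proof averages the generator against the law of the current mode as if that mode were independent of the current state. For small $a$, Corollary~\ref{cor}(i) shows that the same closed loop is almost surely stable.
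\end{rem}

\begin{rem}
Assume (S1) and (S2), and fix $\zeta$ and $\varsigma$ as in Corollary~\ref{cor} with $p=2$. The largest amplitude $\max_j|f_j|$ that guarantees \eqref{moment} for all chains of class $(\tau,\nu)$ lies between two constant multiples of $(\tau\nu)^{-1/2}$. The lower bound is Corollary~\ref{cor}(ii). If the upper bound failed along a sequence $(\tau_n,\nu_n)$, then $\tau_n\to\infty$. A subsequence with bounded $\nu_n$ contradicts Theorem~\ref{counter} with $\varrho=\tau_n-1$ and $q=q_0$. A subsequence with $\nu_n\to\infty$ contradicts Theorem~\ref{reson} with $K$ large. In the second case we prove failure of the uniform estimate, not instability.
\end{rem}

\section{Lyapunov analysis}

In this section $C$ denotes constants that depend only on $p$, $\zeta$ and the deterministic model. Time derivatives are computed for classical solutions of a fixed mode. The final inequalities contain no boundary traces, so their integrated forms extend to $L^2$ solutions by density.

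\subsection{Target system in a fixed mode}

At spacing $s$, differentiating \eqref{back} and integrating by parts gives
\begin{equation}\label{target}
\y_t+\hat A\y_x=\mathcal G(s)\y-\e_4\K(x,0)\hat A\,\y(0,t),
\end{equation}
where $\hat A=\hat A(s)$ and
\[
\mathcal G(s)\y=\big(\Sigma(s)+\e_4\K(x,x)\hat A-\hat A\e_4\K(x,x)\big)\w-\int_0^x\big(\e_4\K_\xi\hat A+\e_4\K\Sigma(s)+\hat A\e_4\K_x\big)\w\,d\xi .
\]
The operator $\mathcal G(s)$ is bounded on $L^2$ and norm-continuous in $s$. The condition at $x=L$ becomes
\begin{equation}\label{bcL}
(\q(s)-\q(s^0))\z(L,t)+\q(s^0)\rv_4\,y_4(L,t)=0 .
\end{equation}

For $s$ near $s^0$, let $\hat\lv_k(s)$ be the left eigenvector of $\hat A(s)$ for $\lambda_k(s)$ whose $k$th entry is $1$. Set
\[
H_s(\y)=\sum_{k=1}^4\int_0^Ld_k(x)(\hat\lv_k(s)\y)^2dx,\qquad d_k=e^{-\theta x}\ \ (k\le3),\qquad d_4=a e^{\theta x}.
\]
We write $H_0=H_{s^0}=\sum_k\int d_ky_k^2$ and $b^2=|\y(0,t)|^2+|\y(L,t)|^2$. Taylor's formula gives
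\begin{equation}\label{taylor}
H_s=H_0+(s-s^0)\,\mathcal I+O(|s-s^0|^2)H_0,\qquad \mathcal I(\y)=2\sum_{k\ne l}n_{kl}\int_0^Ld_ky_ky_l\,dx .
\end{equation}

\begin{lem}\label{energy}
For each $\eta>0$ there are $\theta,a,c_0,\delta_0>0$ such that $\dot H_s\le-\eta H_0-c_0b^2$ at every spacing with $|s-s^0|\le\delta_0$. Moreover, there are quadratic forms $\tilde H_s$, $s\in[\underline s,\bar s]$, such that $C^{-1}H_0\le\tilde H_s\le H_0/2$ and $\frac{d}{dt}\tilde H_s\le C\tilde H_s$ at spacing $s$.
\end{lem}

\begin{proof}
Take first $s=s^0$. The last term of \eqref{target} vanishes, $y_4(L,t)=0$, $(\mathcal G\y)_4=\Sigma_{44}y_4$, and $(\mathcal G\y)_k=(\Sigma\w)_k$ for $k\le3$. A Volterra operator $\int_0^x$ with bounded kernel is bounded on $L^2(e^{-\theta x}dx)$ uniformly in $\theta\ge0$. So, with $C'$ independent of $\theta\ge0$ and $a\ge1$,
\[
\dot H_0\le\big(C'-\theta\min_k|\lambda_k|\big)H_0+(C'-a|\lambda_4|)\,y_4(0,t)^2-e^{-\theta L}\sum_{k\le3}\lambda_ky_k(L,t)^2 .
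\]
For large $\theta$ and $a$ this is at most $-(\eta+1)H_0-2c_0b^2$.

For $s$ near $s^0$, the boundary conditions express $\y(0,t)$ and $y_4(L,t)$ through $\y$, $y_4(0,t)$ and $y_k(L,t)$, $k\le3$. Each $\hat\lv_k(s)\y$ solves a scalar transport equation. After integration by parts, $\dot H_s$ is therefore a bounded quadratic form in these variables, and it is norm-continuous in $s$. This proves the first claim.

For the second, consider $\sum_k\int\tilde d_k(\lv_k(s)\z)^2dx$, where $\tilde d_k$ is affine, equal to $1$ at the end where wave $k$ enters and to a large constant at the end where it leaves. By the two assumptions and compactness, the incoming traces are bounded by a constant times the sum of the outgoing traces and $\|\z\|$. The outgoing flux thus absorbs all trace terms, and the derivative is at most $C\|\z\|^2$. A small multiple of this form is $\tilde H_s$.
\end{proof}

\subsection{Estimates on the Markov chain}

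Products and inequalities of vectors are taken componentwise. Let $Q$ be a matrix with nonnegative off-diagonal entries, $\mathfrak k:=-Q\mathbf 1\ge0$ and $|Q_{jj}|\le\Omega$. For $0<\mu\le\Omega$ put
\[
P=I+Q/\Omega,\qquad \vartheta=\frac{\Omega}{\Omega+\mu}\in[\tfrac12,1),\qquad R=(\mu-Q)^{-1}=\frac1{\Omega+\mu}\sum_{n\ge0}\vartheta^nP^n .
\]
The matrix $P$ is substochastic. For $h\ge0$ we have
\begin{equation}\label{Rfacts}
h\le2\Omega Rh,\qquad \vartheta RPh\le Rh,\qquad RQh\le\mu Rh .
\end{equation}
We also use $\Gamma(h)=Qh^2-2hQh$, that is, $\Gamma(h)_j=\sum_{l\ne j}Q_{jl}(h_l-h_j)^2+\mathfrak k_jh_j^2$.

\begin{lem}\label{chain}
For a real vector $g$ and $\omega\in\mathbb R$, let $X(\omega)=(2\mu-\ii\omega-Q)^{-1}Qg$ and
\[
Z_j=\frac1\Omega\sup_\omega|\omega X_j|^2+\int_{\mathbb R}|X_j|^2d\omega+\sum_{l\ne j}Q_{jl}\sup_\omega|X_l-X_j|^2 .
\]
Then, with an absolute constant $C$,
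\[
g^2+\sup_\omega|X|^2\le C\Omega\,Rg^2,\qquad RZ\le C\Omega\,Rg^2 .
\]
\end{lem}

\begin{proof}
Put $\mathfrak z=2\mu-\ii\omega$ and $\alpha=\Omega/(\Omega+\mathfrak z)$. Then
\[
Y:=X+g=(1-\alpha)\sum_{n\ge0}\alpha^nP^ng,\qquad QY=\mathfrak zX .
\]
Since $|\Omega+\mathfrak z|^2-(\Omega+\mu)^2=|\mathfrak z|^2+2\mu\Omega-\mu^2\ge|\mathfrak z|^2$, we have
\begin{equation}\label{disc}
|1-\alpha|^2\le1-|\alpha|^2/\vartheta^2 .
\end{equation}
By \eqref{disc} and the Cauchy--Schwarz inequality, any bounded sequence $(x_n)$ satisfies
\begin{equation}\label{CS}
\sup_\omega\Big|(1-\alpha)\sum_n\alpha^nx_n\Big|^2\le\sum_n\vartheta^n|x_n|^2 .
\end{equation}
As $(P^ng)^2\le P^ng^2$, this gives $\sup_\omega|Y|^2\le2\Omega Rg^2$. With \eqref{Rfacts}, the first estimate follows.

For the second, fix $i$ and write $\langle h\rangle=(Rh)_i$. We bound the three terms of $\langle Z\rangle$ in turn.

\emph{First term.} By \eqref{Rfacts}, $T=\vartheta P$ is a positive contraction of $L^1$ and $L^\infty$ for the measure $\langle\cdot\rangle$. For such an operator, the Hopf--Dunford--Schwartz theorem \cite[Section~VIII.6]{DS} states that $h^*=\sup_n(n+1)^{-1}\sum_{m\le n}T^m|h|$ satisfies $\langle(h^*)^2\rangle\le C\langle h^2\rangle$ with an absolute constant. Now
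\[
\mathfrak zX=\Omega\Big(-(1-\alpha)g+(1-\alpha)^2\sum_n(\alpha/\vartheta)^nT^nPg\Big).
\]
By \eqref{disc}, $|1-\alpha|^2\le2(1-|\alpha|/\vartheta)$. Abel means are averages of Ces\`aro means, so $|\mathfrak zX|\le\Omega(|g|+2(Pg)^*)$. Since $\langle(Pg)^2\rangle\le2\langle g^2\rangle$, we obtain
\begin{equation}\label{zX}
\big\langle\sup_\omega|\mathfrak zX|^2\big\rangle\le C\Omega^2\langle g^2\rangle .
\end{equation}

\emph{Second term.} Let $h(\sigma)=e^{\sigma Q}g$. By Plancherel's theorem and $(Qh)^2\le\Omega\Gamma(h)$,
\[
\int|X|^2d\omega=2\pi\int_0^\infty e^{-4\mu\sigma}(Qh)^2d\sigma\le2\pi\Omega\int_0^\infty e^{-\mu\sigma}\Gamma(h)\,d\sigma .
\]
By \eqref{Rfacts}, $\frac d{d\sigma}(e^{-\mu\sigma}\langle h^2\rangle)\le-e^{-\mu\sigma}\langle\Gamma(h)\rangle$. This term therefore contributes at most $2\pi\Omega\langle g^2\rangle$.

\emph{Third term.} We have $Q_{jl}=\Omega P_{jl}$ for $l\ne j$, and
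\[
X_l-X_j=(g_j-g_l)+\mathfrak zX_j/\Omega+\big(Y_l-(PY)_j\big).
\]
The first two summands are controlled by \eqref{Rfacts} and \eqref{zX}. For the last, let $h_n=P^ng$. By \eqref{CS},
\[
\sum_lP_{jl}\sup_\omega|Y_l-(PY)_j|^2\le\sum_n\vartheta^n\sum_lP_{jl}\big((h_n)_l-(Ph_n)_j\big)^2\le\sum_n\vartheta^n\big(Ph_n^2-h_{n+1}^2\big)_j .
\]
After applying $\langle\cdot\rangle$, the right side is at most $\sum_n(\vartheta^{n-1}\langle h_n^2\rangle-\vartheta^n\langle h_{n+1}^2\rangle)\le2\langle g^2\rangle$.
\end{proof}

\subsection{Derivation of the Lyapunov functional}

Apply Lemma~\ref{energy} with $\eta=2(1+2^p)+4(2\zeta+1)$. Let $M\ge1$ be a constant to be fixed last, and take $\delta=\min\{\delta_0,1/M\}$. Until $M$ is fixed, no constant depends on it. Let $\N$ be the set of near modes and $\Phi_j=\Phi(s^j)$. We work on one interval $[n,n+1)$.

On $\N$ we use the constant part of the chain, killed when it reaches a far mode and also killed at rate $M\Phi_j$:
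\[
(Qh)_j=\sum_{l\in\N}\bar\tau_{jl}(h_l-h_j)-\mathfrak k_jh_j,\qquad \mathfrak k_j=M\Phi_j+\sum_{l\notin\N}\bar\tau_{jl}.
\]
Since $M\Phi_j\le\tau$ on $\N$, the previous subsection applies with $\Omega=2^{p+1}\tau$ and $\mu=2^{p+1}\nu$. Because $(\mu-Q)\mathbf 1\ge M\Phi$, the vector $\Psi=R\Phi$ satisfies
\begin{equation}\label{Psi}
0\le\Psi\le1/M .
\end{equation}
Thus the killing supplies a small quantity without any hypothesis on the chain.

For $u\in[0,\frac12]^{\N}$, let $g_j=(1-u_j)f_j$ if $|f_j|\le1/\nu$, and $g_j=0$ otherwise. Let $X$ and $Z$ be as in Lemma~\ref{chain}. Since $\tau\nu g^2\le\Phi$, that lemma and \eqref{Rfacts} give
\begin{equation}\label{XZ}
g^2+\sup_\omega|X|^2\le C\Psi/\nu,\qquad RZ\le C\Psi,\qquad \Phi/\tau\le C\Psi .
\end{equation}
Extend functions by zero outside $[0,L]$ and write $\widehat h(\xi)=\int he^{-\ii\xi x}dx$. For $j\in\N$ define
\[
V_j=(1-u_j)H_{s^j}+J_j,\qquad
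J_j=\sum_{k\ne l}\frac{n_{kl}}\pi\int_{\mathbb R}X_j\big((\lambda_k-\lambda_l)\xi\big)\,\overline{\widehat{d_ky_k}(\xi)}\;\widehat{y_l}(\xi)\,d\xi .
\]
The form $J_j$ is real because $X(-\omega)=\overline{X(\omega)}$. It is designed to cancel the first-order term of \eqref{taylor} in the generator. For far modes let $V_j=\tilde H_{s^j}$. Finally, on $\N$, set
\[
D_j=V_j-H_0,\qquad \mathcal W[u]=\Phi+P\Phi+Z+\Gamma(u).
\]

\begin{lem}\label{three}
There is $C_2$ such that, for all $u\in[0,\frac12]^\N$ and $j\in\N$,
\begin{align}
|D_j+u_jH_0|&\le\min\big\{C_2\sqrt{\Psi_j},\ \nu^{-1}+C_2\Psi_j\big\}H_0,\label{size}\\
\sum_{l\in\N}\bar\tau_{jl}(V_l-V_j)^2&\le C_2\mathcal W_jH_0^2,\label{var}\\
\dot V_j+(QD)_j&\le\big(1-\eta/2-(Qu)_j+C_2(\nu\Psi_j+\mathcal W_j)\big)H_0,\label{drift}
\end{align}
where the derivative is taken in mode $j$.
\end{lem}

\begin{proof}
By \eqref{taylor} and the definition of $\Phi$,
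\begin{equation}\label{Dexp}
D_j=-u_jH_0+g_j\mathcal I+J_j+O(\Phi_j/\tau)H_0 .
\end{equation}
Plancherel's theorem bounds $|J_j|$ by $C\sup|X_j|H_0$ and $|J_l-J_j|$ by $C\sup|X_l-X_j|H_0$. By \eqref{XZ}, the left side of \eqref{size} is at most $C(\sqrt{\Psi_j/\nu}+\Psi_j)H_0$, which gives both bounds. Inequality \eqref{var} follows from \eqref{Dexp}, since $\tau g^2\le\Phi$ and $\Phi/\tau\le1$.

For \eqref{drift}, let $d$ be $1$ or one of the weights $d_k$. Multiplying \eqref{target} by $d$ and taking Fourier transforms gives
\[
\partial_t\widehat{dy_k}=-\ii\xi\lambda_k\widehat{dy_k}+\xi F_1+F_2+F_3,
\]
\[
\|F_1\|_{L^2}\le C|f_j|\,\|\y\|,\qquad\|F_2\|_{L^2}\le C(\|\y\|+b),\qquad\|F_3\|_{L^\infty}\le Cb .
\]
Here $F_1$ comes from $\hat A(s^j)-\Lambda$, $F_2$ from $d'$ and the right side of \eqref{target}, and $F_3$ from the endpoint terms. Since $X_j(\omega)=O(1/|\omega|)$, each resulting integral converges.

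In $\dot J_j$, the principal terms replace the multiplier $X_j(\omega)$ by $\ii\omega X_j(\omega)$. We have $\ii\omega X+QX=2\mu X-Qg$, and the constant multiplier $1$ produces $\mathcal I$. Therefore
\begin{align*}
\dot J_j+(QJ)_j+(Qg)_j\mathcal I
&\le C\big(\nu\sup|X_j|+|f_j|\sup|\omega X_j|\big)\|\y\|^2+C\big(\sup|X_j|+\|X_j\|_{L^2}\big)b\|\y\|\\
&\le\tfrac12c_0b^2+\big(1+C\nu\Psi_j+C\Phi_j+CZ_j\big)H_0 .
\end{align*}
The last line uses Young's inequality, \eqref{XZ} and $\tau f_j^2\le\Phi_j$. Applying $Q=\Omega(P-I)$ to the remainder in \eqref{Dexp} gives at most $C(\Phi+P\Phi)_jH_0$. Adding $(1-u_j)\dot H_{s^j}\le-\frac12(\eta H_0+c_0b^2)$ proves \eqref{drift}.
\end{proof}

The generator acts by $\mathcal LV_j^p=pV_j^{p-1}\dot V_j+\sum_l\tau_{jl}(t)(V_l^p-V_j^p)$.

\begin{lem}\label{gen}
There is $M$, independent of the chain, for which $u$ can be chosen so that, for all $j\in\N$,
\[
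\tfrac34H_0\le V_j\le\tfrac54H_0,\qquad \mathcal LV_j^p\le p\big(-(2\zeta+1)+C\Phi_j\big)V_j^p .
\]
\end{lem}

\begin{proof}
For a constant $C_1\ge\max\{1,C_2\}$ consider
\[
\mathcal U=\{u:\ u\ge C_1\Psi,\ (\mu-Q)u\le2C_1\Phi\}.
\]
This set is convex and contains $2C_1\Psi$. It is compact, since its elements satisfy $u\le2C_1\Psi\le2C_1/M$. Given $C_1$, we take $M\ge8C_1^2$ so large that, by \eqref{Psi} and \eqref{size}, $|D_j|\le H_0/(4p)$ for all $u\in\mathcal U$. This gives the two-sided bound on $V_j$.

\emph{Step 1: jumps with the constant rates.} For $l\in\N$, Taylor's formula gives
\[
V_l^p-V_j^p\le pV_j^{p-1}\big(D_l-D_j+C(V_l-V_j)^2/H_0\big).
\]
For $l\notin\N$ we have $V_l\le H_0/2$, so $V_l^p-V_j^p\le V_j^{p-1}(V_l-V_j)\le-pV_j^{p-1}D_j$. Summing and using \eqref{var},
\[
\sum_l\bar\tau_{jl}(V_l^p-V_j^p)\le pV_j^{p-1}\big((QD)_j+M\Phi_jH_0+C\mathcal W_jH_0\big).
\]

\emph{Step 2: jumps with the variable rates.} Since $u\ge C_2\Psi$, inequality \eqref{size} gives $V_l\le(1+1/\nu)H_0$ for every mode $l$, and $V_j\ge(1-2u_j-1/\nu)H_0$. As $V_l\le2V_j$,
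\[
\sum_l\tilde\tau_{jl}(t)(V_l^p-V_j^p)\le pV_j^{p-1}2^p(\nu u_j+1)H_0=pV_j^{p-1}\big(\tfrac12\mu u_j+2^p\big)H_0 .
\]
Together with \eqref{drift}, the two steps yield
\begin{equation}\label{sum}
\frac{\mathcal LV_j^p}{pV_j^{p-1}H_0}\le-2(2\zeta+1)+M\Phi_j-(Qu)_j+\tfrac12\mu u_j+C_3\big(\nu\Psi_j+\mathcal W_j[u]\big),
\end{equation}
where $C_3$ is independent of $C_1$ and $M$.

\emph{Step 3: choice of $u$.} For $u\in\mathcal U$, \eqref{Rfacts} gives
\[
R\Gamma(u)\le2R\big(u\,(\mu-Q)u\big)\le8C_1^2\Psi/M\le\Psi .
\]
With \eqref{Rfacts} and \eqref{XZ}, it follows that $R\mathcal W[u]\le C_4\Psi$, where $C_4$ is independent of $C_1$ and $M$. Fix $C_1=\max\{1,C_2,C_3,C_3C_4\}$, and then fix $M$ as above. The continuous map
\[
u\mapsto R\big(2C_1\Phi-C_3\mathcal W[u]\big)
\]
sends $\mathcal U$ into itself, so it has a fixed point by Brouwer's theorem. At that point, $-Qu+C_3\mathcal W[u]=2C_1\Phi-\mu u$. Moreover $C_3\nu\Psi\le\mu u/2$. The right side of \eqref{sum} is therefore at most $-2(2\zeta+1)+(M+2C_1)\Phi_j$, which proves the lemma.
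\end{proof}

\subsection{Proof of Theorem~\ref{main} and Corollary~\ref{cor}}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $V(t)$ be the functional of the current mode and the current unit interval, evaluated at $\y(t)$. It is uniformly equivalent to $\|\z(t)\|^2$. At an integer time it grows by a factor of at most $2$, because the near functionals lie between $\frac34H_0$ and $\frac54H_0$ and the far ones do not change.

In a far mode, $\dot V_j\le CV_j$ and $V_l\le CV_j$ for all $l$. Since $\Phi_j\ge\tau\delta^2$ there, the generator inequality of Lemma~\ref{gen} holds in far modes as well, with a larger $C$. Hence, for $C$ large,
\[
\mathcal Y_t=2^{-p\lfloor t\rfloor}\exp\big(p(2\zeta+1)t-2pC\A_t\big)V(t)^p
\]
is the sum of a nonincreasing process and the local martingale of compensated jumps. Being nonnegative, it is a supermartingale. The same holds with $\A_t^\delta$. In that case, for $C$ large, $\mathcal Y$ does not increase during a stay in a far mode or at the jump that ends it.

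For $\z(0)\ne0$, put $\Xi=\sup_te^{\zeta t-C\A_t}\|\z(t)\|/\|\z(0)\|$, or its analogue with $\A_t^\delta$. Then $\Xi^{2p}\le C'\sup_t\mathcal Y_t/\mathcal Y_0$. The maximal inequality for nonnegative supermartingales gives $\mathbb P(\Xi>x)\le C'x^{-2p}$. Thus $\E\,\Xi^p$ is bounded, and enlarging $C$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Apply Theorem~\ref{main} with $2p$ and $\zeta+1$, and let $C$ be its constant.

(i) Take $\kappa\le1/C$. Taking logarithms and expectations in \eqref{path} gives the first claim. Under uniform irreducibility, all transition probabilities over a unit of time have a positive lower bound. The covariances of the bounded process $\Phi(s(t))$ then decay exponentially, so $\operatorname{Var}\A_t=O(t)$. The Borel--Cantelli lemma along $t=n^2$, together with the boundedness of $\Phi$, gives $(\A_t-\E\A_t)/t\to0$ almost surely. The second claim follows from \eqref{path}.

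For (ii) and (iii), put $C'=2pC$. By \eqref{path} and the Cauchy--Schwarz inequality, it suffices to bound $\E e^{C'\A_t}$, or $\E e^{C'\A^\delta_t}$, by a constant times $e^t$.

(ii) Take $C'\kappa\le1/2$. Expanding the exponential into time-ordered integrals and using the Markov property gives
\[
\E\big[e^{C'(\A_{t+1}-\A_t)}\mid s(t)\big]\le\sum_{n\ge0}(C'\kappa)^n\le2 .
\]
This is Khas'minskii's argument \cite{Kh}. Hence $\E e^{C'\A_t}\le2^{t+1}$.

(iii) Let $h=1$ on near modes and $h=\bar h:=4e^{C'}$ on far modes. The drift of $h(s(t))e^{C'\A^\delta_t}$, divided by its value, is at most $\kappa(C'+\bar h)$ in a near mode. In a far mode it is at most $C'-\frac34b_j+\kappa e^{C'}b_j$. Both are at most $1$ for small $\kappa$, so $\E e^{C'\A_t^\delta}\le\bar he^t$.
\end{proof}

\section{Limits of the averaged conditions}

\subsection{Proof of Theorem~\ref{counter}}

The probability $P(t)$ of being outside $s^0$ satisfies $P'\le2a-P$ and $P(0)=0$. This proves the bound on the mean deviation. For the instability we construct a functional that is supported away from the boundary and grows in expectation. Superscripts $j\in\{0,+,-\}$ indicate the mode.

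\emph{Step 1: weights.} We find nonnegative Lipschitz functions $\psi_m^j$, supported in $[L/5,4L/5]$, such that, almost everywhere,
\begin{equation}\label{kin}
G_m^j:=\lambda_m^j(\psi_m^j)'+2(\lv_m^jB^j\rv_m^j)\psi_m^j+\sum_i\tau_{ji}\Big(\sum_l(\lv_l^i\rv_m^j)^2\psi_l^i-\psi_m^j\Big)\ge\gamma\psi_m^j ,
\end{equation}
with $\gamma=\gamma_0q$. The inequality is automatic when $\psi_m^j\equiv0$.

Scale the eigenvectors so that $\lv_m'(s)\rv_m(s)=0$ for all $s$. Then $\lv_m''\rv_m=-\lv_m'\rv_m'=\Delta_m$ at $s^0$, and so
\[
(\lv_m^\mp\rv_m^\pm)^2=1+4\varepsilon^2\Delta_m+O(\varepsilon^3),\qquad(\lv_l^\mp\rv_m^\pm)^2=4\varepsilon^2n_{lm}^2+O(\varepsilon^3)\quad(l\ne m).
\]
By (S1) there is $\theta\in\mathbb R$ with $\Delta_k+\theta\lambda_k>0$ and $\Delta_4+\theta\lambda_4>0$. Let $\varphi_k$ and $\varphi_4$ be the symmetric tent functions of height one on $[L/5,3L/5]$ and $[2L/5,4L/5]$. Put $\psi_m^\pm=e^{\theta qx}\varphi_m$ for $m\in\{k,4\}$, and $\psi^\pm_m=0$ otherwise. For small $\varepsilon_0$ there are $c,C>0$, independent of $q$ and $a$, such that
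\[
G_m^\pm\ge e^{\theta qx}\big(\lambda_m^\pm\varphi_m'-C\varphi_m+cq(\varphi_k+\varphi_4)\big),\qquad m\in\{k,4\}.
\]
The term $\lambda_m^\pm\varphi_m'$ is negative only on $(2L/5,3L/5)$, where $\varphi_k+\varphi_4=1$. So \eqref{kin} holds for $j=\pm$ with $\gamma_0=c/2$, once $q_0$ is large.

In mode $0$, let $\psi_k^0$ be a small positive multiple of a tent function supported inside $(L/5,3L/5)$, and let the other weights vanish. On its support, the term $a(\lv_k^+\rv_k^0)^2\psi_k^+$ has a positive lower bound. Hence \eqref{kin} holds if the multiple is small enough.

\emph{Step 2: high frequencies.} Constants may now depend on the chain, but not on the parameter $N\ge1$. Let $\chi\in C_c^\infty(0,L)$ equal $1$ near $[L/5,4L/5]$. Let $\Pi$ be the Fourier multiplier $1-\phi(\xi/N)$, where $\phi$ is smooth, even, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Its convolution kernel shows that $\|[\psi,\Pi]\|\le C/N$ for each Lipschitz function $\psi$.

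On $\mathbb R$, the function $\mathbf u=\Pi(\chi\z)$ solves $\mathbf u_t+A\mathbf u_x=B\mathbf u+\Pi(\chi'A\z)$. In mode $j$ put $u_m=\lv_m^j\mathbf u$ and $F_j=\sum_m\int\psi_m^ju_m^2$. The identities below are justified by mollification in $x$. Since $\psi_m^j\chi'=0$, the commutator bound gives
\[
\mathcal LF_j=\sum_m\int G_m^ju_m^2+\sum_{m\ne l}\int h_{ml}^ju_mu_l+O(N^{-1})\|\z\|^2 ,
\]
where the $h_{ml}^j$ are linear combinations of the weights. On the range of $\Pi$, the operator $\partial_x^{-1}$ has norm at most $1/N$. Thus, between jumps,
\[
\frac d{dt}\int h_{ml}^ju_m\,\partial_x^{-1}u_l=(\lambda_m^j-\lambda_l^j)\int h_{ml}^ju_mu_l+O(N^{-1})\|\z\|^2 .
\]
The integral on the left is itself $O(N^{-1})\|\z\|^2$, and so are its jumps. Therefore
\[
\tilde F_j=F_j-\sum_{m\ne l}\frac1{\lambda_m^j-\lambda_l^j}\int h_{ml}^ju_m\,\partial_x^{-1}u_l
\]
satisfies $\mathcal L\tilde F_j\ge\gamma\tilde F_j-CN^{-1}\|\z\|^2$ and $|\tilde F_j|\le C\|\z\|^2$.

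\emph{Step 3: conclusion.} Suppose that $S=\E\int_0^\infty e^{-\gamma t}\|\z\|^2dt$ is finite. The compensated jumps of $e^{-\gamma t}\tilde F$ then form a martingale. Apply Dynkin's formula along times $t\to\infty$ at which $e^{-\gamma t}\E\|\z(t)\|^2\to0$. This gives $\tilde F_0(\z(0))\le CS/N$ for every $N$.

Take $\z(0)=\rv_kh$, where $h\in L^2\setminus H^{1/4}$ is supported in an interval on which $\psi_k^0\ge c_1>0$. The Lipschitz function $(c_1-\psi_k^0)_+$ vanishes on that support. The commutator bound thus yields $\tilde F_0(\z(0))\ge c_1\|\Pi h\|^2-C/N$. It follows that $\int_{|\xi|\ge2N}|\widehat h|^2=O(1/N)$. Summing over dyadic $N$ gives $h\in H^{1/4}$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{reson}}

We omit the index $n$ and take $k$ as in (S2).

\emph{Step 1: a chain locked to a frequency.} Let
\[
\varepsilon=\frac K{\sqrt{\tau\nu}},\qquad r=\lceil4\sqrt{\tau/\nu}\rceil,\qquad\theta_j=\frac{2\pi j}r+\frac\pi{2r},\qquad\omega=\frac\tau2\sin\frac{2\pi}r .
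\]
Then $\frac25\sqrt{\tau\nu}\le\omega\le\sqrt{\tau\nu}$. The modes are $s^j=s^0+\varepsilon\cos\theta_j$, $j\in\mathbb Z/r\mathbb Z$, and they are distinct. The chain moves from $j$ to $j+1$ at rate $\tau/2$. In addition, at rate $\nu/2$ it is redrawn from the distribution $l\mapsto(1+\cos(\theta_l-\omega t))/r$. It is of class $(\tau,\nu)$.

The mean $m(t)$ of $e^{\ii\theta_j}$ in the current mode solves
\[
m'=(\ii\omega-\alpha)m+\tfrac14\nu e^{\ii\omega t},\qquad \alpha=\tfrac12\nu+\tfrac12\tau(1-\cos(2\pi/r))\in[\nu/2,2\nu].
\]
A redraw erases the past. So $f(t)=s(t)-s^0$ satisfies
\begin{equation}\label{mean}
\E f(t)=\frac{\varepsilon\nu}{4\alpha}\cos\omega t+O(\varepsilon e^{-\nu t/2}),\qquad|\operatorname{Cov}(f(t),f(t'))|\le C\varepsilon^2e^{-\nu|t-t'|/2}.
\end{equation}

\emph{Step 2: averaging.} Consider \eqref{pde} on the whole line and put $\xi_*=\omega/(\lambda_k-\lambda_4)$. Then $\xi_*\to\infty$ and $\varepsilon\to0$, while $\xi_*\varepsilon$ stays bounded. For $|\xi|\le1$, the vector $\mathbf v(t)=e^{\ii\xi_*\Lambda t}\widehat\w(\xi_*+\xi,t)$ solves $\mathbf v'=\mathcal M(t)\mathbf v$ with the uniformly bounded matrix
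\[
\mathcal M(t)=-\ii\xi\Lambda+e^{\ii\xi_*\Lambda t}\big(\Sigma-\ii\xi_*f(t)\hat A'(s^0)\big)e^{-\ii\xi_*\Lambda t}+o(1).
\]
The off-diagonal entries of $\hat A'(s^0)$ are $(\lambda_l-\lambda_m)n_{lm}$. Only the entries $(k,4)$ and $(4,k)$ carry the frequencies $\pm\omega$, because $\lambda_k-\lambda_4$ is the unique largest gap.

It suffices to treat subsequences along which $\varepsilon\omega\nu/(8\alpha)$ has a limit $\beta$, and then $\beta\ge K/40$. By \eqref{mean}, $\int_0^t\mathcal M$ converges to $t\mathcal M_\infty$ in probability, uniformly on bounded intervals, where
\[
\mathcal M_\infty=-\ii\xi\Lambda+\operatorname{diag}(\Sigma_{ll})-\ii\beta n_{k4}\e_k\e_4^{\mathsf T}+\ii\beta n_{4k}\e_4\e_k^{\mathsf T}.
\]
Integration by parts and Gronwall's inequality show that the fundamental matrix converges in probability to $e^{t\mathcal M_\infty}$. The block of $\mathcal M_\infty$ indexed by $\{k,4\}$ has an eigenvalue with real part at least $\beta\sqrt{n_{k4}n_{4k}}-C$, where $C$ is independent of $K$.

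\emph{Step 3: localization.} Fix a nonzero $h\in C_c^\infty(L/3,2L/3)$ and take $T_0=L/(6\max_{l,s}|\lambda_l(s)|)$. Consider the whole-line solutions with $\w(0)=he^{\ii\xi_*x}\e_l$, $l\in\{k,4\}$. By Plancherel's theorem and Fatou's lemma, the sum of their values of $\E\|\w(T_0)\|^2$ has lower limit at least
\[
\frac1{2\pi}\exp\big(2T_0(K\sqrt{n_{k4}n_{4k}}/40-C)\big)\int_{-1}^1|\widehat h|^2d\xi .
\]
For each $n$, one of the four real or imaginary parts carries at least a quarter of that sum. Take it, normalized, as the initial state. At time $T_0$ the whole-line solution is supported in $[L/6,5L/6]$. By finite speed of propagation, every controlled solution coincides with it there. \qed

\section{Numerical example}

We check the hypotheses for the data of \cite[Section~5]{ZYAP}:
\[
\rho^*=(150,75)\ \text{veh/km},\quad V=(80,60)\ \text{km/h},\quad\gamma=(2.5,2),
\]
\[
(a_1,a_2)=(10,40)\ \text{m}^2,\quad\overline{AO}=(0.9,0.85),\quad W=6\ \text{m}.
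\]
Put $\phi_m=a_m\rho_m^*/(W\,AO)$ and $G_m=\gamma_m(V_m-v_m^*)$, so that $\beta_{mn}\rho_n^*=G_m\phi_n$. The fundamental diagram and \eqref{secular} give $\phi=(1/3,2/3)$ and, in km/h,
\[
G\approx(126.788,\ 93.426),\qquad(\lambda_1,\dots,\lambda_4)\approx(29.285,\ 13.287,\ 23.388,\ -85.362).
\]

Use the variables $x_m=\tilde\rho_m/\rho_m^*$ and $\varpi_m=\tilde v_m+G_m(\phi_1x_1+\phi_2x_2)$. The eigenvector $\rv_l$ is determined by $\phi_1x_1+\phi_2x_2=1$ together with
\[
x_m=\frac{G_m}{v_m^*-\lambda_l},\quad\tilde v_m=-G_m\quad(m\ne l),\qquad\tilde v_l=0\quad\text{if }l\le2 .
\]
The left eigenvectors are $\lv_m\z=\varpi_m/G_m$ for $m\le2$ and, for $k=3,4$,
\[
\lv_k\z=\frac1{S_k}\sum_m\phi_m\Big(\frac{x_m}{v_m^*-\lambda_k}-\frac{\varpi_m}{(v_m^*-\lambda_k)^2}\Big),\qquad S_k=\sum_m\frac{\phi_mG_m}{(v_m^*-\lambda_k)^2}.
\]
The condition at $x=0$ in Assumption~\ref{A1} reduces to $a_1/(v_1^*-\lambda_4)^2\ne a_2/(v_2^*-\lambda_4)^2$, which holds. Also $\q\rv_4=\lambda_4\sum_m\rho_m^*G_m/(v_m^*-\lambda_4)\ne0$. Both assumptions therefore hold on an interval around $s^0$.

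Conditions (S1) and (S2) are unchanged by a reparametrization of the spacing, so we differentiate with respect to $\log a_2$. Then $(v_m^*)'=-\phi_2G_m$, $G_m'=\gamma_m\phi_2G_m$ and $\phi_2'=-\phi_1'=\phi_1\phi_2$. Equation \eqref{secular} gives $\lambda_3'\approx-75.384$ and $\lambda_4'\approx-217.494$. From $n_{kl}=-\lv_k\rv_l'$ we obtain
\[
(n_{kl})\approx\begin{pmatrix}
\cdot&-0.642&-5.166&1.631\\
-3.227&\cdot&-5.500&1.298\\
2.131&0.136&\cdot&-1.545\\
1.096&0.505&1.576&\cdot
\end{pmatrix}.
\]
Thus $n_{24}n_{42}\approx0.66$, $\Delta_2\approx1.98$ and $|\Delta_4|<0.1$, so (S1) holds with $k=2$. The largest eigenvalue is $\lambda_1$ and $n_{14}n_{41}\approx1.79$, so (S2) holds.

\section{Conclusion}

For the linearized mixed-autonomy model under Assumptions~\ref{A1} and~\ref{A2}, the effect of a Markov spacing on the nominal backstepping loop is bounded pathwise by the time integral of $\tau\min\{|s-s^0|,\nu|s-s^0|^2\}$. A small mean of this quantity gives almost-sure stability for uniformly irreducible chains, and a uniformly small conditional mean gives moment stability. Under (S1) and (S2), a small mean alone does not give mean-square stability, and the amplitude $(\tau\nu)^{-1/2}$ has the optimal order for uniform mean-square estimates. The constants are conservative, and we do not claim that they certify the chain simulated in \cite{ZYAP}. Sharp constants and the nonlinear model are not treated here.

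\end{document}
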